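\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PAG}{\mathcal{U}}
\newcommand{\An}{\mathrm{an}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{What Hard Interventions Identify in the Presence of Latents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which causal relations are determined by conditional independence tests on a given family of hard interventions, when latent confounders may be present. If the causal graph is a Maximal Ancestral Graph (MAG), we answer this question for interventions of every size. We characterize the equivalence classes, find all identifiable edge marks in polynomial time, and describe exactly which families identify the whole graph. The main step shows that each class is connected by single mark changes. This would follow from a conjecture of Zhang and Spirtes (2005) that equivalent MAGs differing in $d$ marks are $d$ changes apart. We disprove that conjecture and a related one of Tian (2005): the worst-case distance is $\Theta(d^2)$. For unrestricted latents, we prove that deciding whether a causal relation is identifiable is coNP-complete, even if all interventions are atomic and even if there is only one intervention. Hence no efficient set of orientation rules for hard interventions is complete, unless $\mathrm{P}=\mathrm{NP}$.
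\end{abstract}

\section{Introduction}

In this paper, we ask how much of a causal graph is determined by a given set of experiments. Without latents, the answer is well understood. \citet{HB12} characterized the DAGs that a family of interventions cannot tell apart, and showed how to compute the edges they share. \citet{CSB22} showed that a family identifies a DAG exactly when it separates the endpoints of every covered edge. These results tell an experimenter what has been learnt, and when to stop.

With latents, experiments are often designed for the worst case. In the collaborative model of \citet{AK21}, for example, a MAG is recovered by intervening on each of its nodes, and the work is shared among entities with the same MAG. The authors ask for an extension of interventional equivalence to latents that can be used for learning. Their model accesses each distribution only through its own conditional independences. This is the natural kind of access when different experiments are run on different entities. Two patients may share a causal graph without sharing its parameters, and then a difference between their distributions cannot be attributed to an intervention.

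There are two reasons to expect such an extension to be difficult.
\begin{itemize}
\item[\textbf{(a)}] An intervention reveals some edge marks. Deducing all consequences of known marks in a MAG is NP-hard, even when just one mark is known \citep{WZ26}.
\item[\textbf{(b)}] For DAGs, identifiability is a local property, because one can move between equivalent DAGs without touching the edges on which they agree \citep{C95}. The analogous statement for MAGs was conjectured by \citet{ZS05}, and in a related form by \citet{T05}. To our knowledge it has remained open.
\end{itemize}

\subsection{Our Contributions}

We first consider causal graphs that are MAGs (Section~\ref{sec:mag}). A family of interventions \emph{separates} the mark at $u$ on an edge between $u$ and $v$ if some target contains $u$ and omits $v$. For every family, we prove the following.
\begin{itemize}
\item Two MAGs are indistinguishable iff they are Markov equivalent and agree on the separated marks. This holds iff they are connected by equivalence-preserving changes of unseparated marks (Theorem~\ref{thm:char}).
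\item The family identifies a MAG iff it separates every mark that can be changed on its own. In particular, each MAG has a unique minimal identifying set of atomic interventions (Corollaries~\ref{cor:verify} and~\ref{cor:atomic}).
\item Given the observational equivalence class, all identifiable marks can be found in polynomial time (Theorem~\ref{thm:learn}).
\end{itemize}
All three results rest on one observation: being unseparated is a transitive relation.

Some such property is needed, because the conjecture in (b) is false. We give a counterexample on $10$ nodes. More generally, equivalent MAGs that differ in $d$ marks are at most $2d^2$ changes apart, and can be $d+d^2/72$ or more changes apart (Theorem~\ref{thm:distance}).

We then allow arbitrary latents (Section~\ref{sec:general}). For atomic interventions, the results above describe exactly the marks that are guaranteed to be identified, whichever causal graph lies behind the MAG. A particular graph may reveal more. We show that deciding whether it does is coNP-complete (Theorem~\ref{thm:hard}). So the efficient algorithm for MAGs does not extend to all causal graphs, unless $\mathrm P=\mathrm{NP}$.

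\subsection{Related Work}

The access model we use is standard in experimental design with latents \citep{KSB17,AKMM20,AK21}. A different line of work also compares distributions across experiments, which can identify more when the mechanisms are shared. \citet{KJSB19} and \citet{JKSB20} treat soft interventions in this way. \citet{ZEK25} characterize equivalence under hard interventions, and give orientation rules that they prove sound. Our hardness result also holds with their additional tests.

For observational data, complete orientation rules are due to \citet{ARSZ05} and \citet{Z08}. Completeness is also known for tiered knowledge \citep{ASC20}, for knowledge of all marks at chosen nodes \citep{WQZ23}, and for knowledge of tails only \citep{WZ26}. The second of these covers the orientation task for atomic interventions, but not for larger ones, which reveal only some of the marks at a node. The hardness result of \citet{WZ26} concerns arbitrary sets of known marks, whereas the sets separated by interventions turn out to be tractable. Our hardness has a different source, namely latents that confound a node with its descendants.

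Our connectivity proof follows the plan of \citet{ZS05}, which is to remove arrowheads, reverse edges, and add arrowheads. The new point is that this can be done without disturbing the known marks. The induction in Lemma~\ref{lem:triangle} is modeled on the proof of balance by \citet{ARSZ05}.

\section{Our Model and Problem Statement}\label{sec:model}

\noindent\textbf{Notation.} A \emph{causal graph} $\D$ on a set $V$ of $n$ observed nodes has directed edges, with no directed cycle, and bidirected edges, which represent latent common causes. A pair of nodes may carry an edge of each kind. Every DAG with latents projects to such a graph. We assume that there is no selection bias.

Nodes joined by $\bi$ are \emph{spouses}. We write $\An(Z)$ for the ancestors of $Z$, including $Z$ itself, and call $Z$ \emph{closed} if $\An(Z)=Z$. An interior node of a path or walk is a \emph{collider} if both its edges have an arrowhead at it. On a \emph{collider path} or \emph{collider walk}, every interior node is a collider. An \emph{unshielded collider} is a collider path on three nodes with nonadjacent endpoints. An \emph{inducing path} is a collider path whose nodes are all ancestors of its endpoints.

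Nodes $u,v\notin Z$ are \emph{m-separated} by $Z$ if every path between them has a noncollider in $Z$ or a collider outside $\An(Z)$. Graphs with the same m-separations are \emph{Markov equivalent}.

\subsection{Maximal Ancestral Graphs}

A causal graph is \emph{ancestral} if no node is an ancestor of one of its spouses. It is a MAG if, in addition, no inducing path joins two nonadjacent nodes. The MAG \emph{of} a causal graph $\D$ joins $u$ and $v$ iff $\D$ has an inducing path between them, which happens iff no set m-separates them. The edge is $u\to v$ if $u$ is an ancestor of $v$ in $\D$, and is $u\bi v$ if neither is an ancestor of the other. This MAG has the same m-separations and ancestor relations as $\D$ \citep{RS02}.

\head{Marks.} For adjacent nodes of a MAG, the \emph{mark} $(u,v)$ is the end at $u$ of their edge. It is a \emph{tail} if $u\to v$, and an \emph{arrowhead} otherwise. Thus $(u,v)$ is a tail iff $u$ is an ancestor of $v$. The Partial Ancestral Graph (PAG) $\PAG$ shows the marks shared by all Markov equivalent MAGs, and has a \emph{circle} at every other mark.

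A \emph{mark change} replaces $u\to v$ by $u\bi v$, or the reverse. It is \emph{legitimate} if the result is a Markov equivalent MAG, and we then call $(u,v)$ \emph{changeable}. Appendix~\ref{app:facts} recalls a graphical test for this, along with the other known facts that we use.

\subsection{Our Model}

An intervention on a \emph{target} $S\subseteq V$ randomizes the nodes of $S$ independently. Its graph $\D_S$ is obtained from $\D$ by deleting every edge with an arrowhead at a node of $S$. It is \emph{atomic} if $|S|=1$. A \emph{family} $\I$ is a list of targets that always includes $\emptyset$, the observational setting. Under the Markov and faithfulness assumptions, conditional independence (CI) tests on target $S$ report the m-separations of $\D_S$.

\begin{definition}[$\I$-equivalence]
Causal graphs $\D,\D'$ are $\I$-equivalent if $\D_S$ and $\D'_S$ are Markov equivalent for every $S\in\I$. A mark of the MAG of $\D$ is \emph{identifiable} within a class of graphs if it is shared by the MAGs of all $\I$-equivalent graphs in that class.
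\end{definition}

\begin{tcolorbox}
\textbf{Assumption:} The unknown causal graph is a MAG (Section~\ref{sec:mag}) or is arbitrary (Section~\ref{sec:general}).\\
\textbf{Access:} Its observational PAG $\PAG$, and CI tests on each target in $\I$.\\
\textbf{Goal:} Find all identifiable marks.
\end{tcolorbox}

\noindent Let $K(\I)$ be the set of marks $(u,v)$ that $\I$ separates, i.e., those with $u\in S$ and $v\notin S$ for some $S\in\I$. We use only the following property of this set.

\begin{definition}[Admissible set]
A set $K$ of marks is admissible if, for all pairwise adjacent $a,b,c$,
\[(a,c)\in K\ \Longrightarrow\ (a,b)\in K\ \text{ or }\ (b,c)\in K.\]
For a MAG $G$, let $\C(G,K)$ be the set of MAGs that are Markov equivalent to $G$ and agree with it on $K$.
\end{definition}

The set $K(\I)$ is admissible. Indeed, if $a\in S$ and $c\notin S$, then $S$ separates $(a,b)$ when $b\notin S$, and separates $(b,c)$ when $b\in S$. A union of admissible sets is admissible.

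\section{Causal Discovery for Maximal Ancestral Graphs}\label{sec:mag}

Throughout this section, $K$ is admissible and $\C=\C(G,K)$ for a MAG $G$. The omitted proofs are in Appendices~\ref{app:structure}--\ref{app:distance}.

\subsection{Recovering the Arrowheads}

\begin{algorithm}[ht]
\caption{\textsc{Propagate}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} PAG $\PAG$, and the values of the marks in $K$
\STATE Let $\Q$ be $\PAG$ with these values filled in.
\WHILE{one of the following rules replaces a circle of $\Q$, apply it}
\STATE (R0) If $(c,a)$ is a tail, make $(a,c)$ an arrowhead.
\STATE (R1) If $(c,w)$ is an arrowhead and $w\ne a$ is not adjacent to $a$, make $(c,a)$ a tail.
\STATE (R2a) If $(w,a)$ is a tail and $(w,c)$ is an arrowhead, make $(a,c)$ an arrowhead.
\STATE (R2b) If $(c,w)$ is a tail and $(a,w)$ is an arrowhead, make $(a,c)$ an arrowhead.
\ENDWHILE
\STATE Return $\Q$
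\end{algorithmic}
\end{algorithm}

\noindent\textbf{Overview of Algorithm \textsc{Propagate}.} The algorithm uses only the first two orientation rules of FCI \citep{Z08}, and the absence of edges with two tails. Every mark it places holds throughout $\C$. For R0, R2a and R2b, this is because the members of $\C$ are ancestral. For R1, it is because all unshielded colliders already appear in $\PAG$. The key lemma says that the arrowheads of the output are again an admissible set.

\begin{lemma}\label{lem:triangle}
Let $a,b,c$ be pairwise adjacent. If $(a,c)$ is an arrowhead of $\Q$, then so is $(a,b)$ or $(b,c)$.
\end{lemma}

A \emph{bucket} is a connected component of the graph formed by the edges of $\Q$ with two circles. A \emph{completion} of $\Q$ orients these edges acyclically and without an unshielded collider among them, and turns every other circle into a tail.

\begin{lemma}\label{lem:completion}
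\begin{enumerate}
\item[(i)] Every member of $\C$ can be turned into a completion by legitimate changes, each of which replaces an arrowhead by a tail at a circle of $\Q$.
\item[(ii)] Every completion is in $\C$. Any two completions are connected by legitimate changes that alter each mark on which they differ once, and alter no other mark.
\item[(iii)] The arrowheads of $\Q$ are exactly the arrowheads shared by all members of $\C$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:connected}
Any two members of $\C$ are connected by legitimate changes that alter no mark of $K$, and alter every other mark at most twice.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:completion}, we can go from the first member to a completion, then to a completion reached from the second member, and then back to the second member. Only circles of $\Q$ are altered, and each at most once per phase. The first phase only creates tails and the third only creates arrowheads, so no mark is altered in all three.
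\end{proof}

\subsection{From Mark Changes to Interventional Equivalence}

Theorem~\ref{thm:connected} reduces questions about $\I$-equivalence to questions about one mark change. A legitimate change of an unseparated mark either disappears in $G_S$ or stays legitimate there. This gives our characterization.

\begin{theorem}\label{thm:char}
For MAGs $G,H$ and any family $\I$, the following are equivalent.
\begin{enumerate}
\item[(1)] $G$ and $H$ are $\I$-equivalent.
\item[(2)] $G$ and $H$ are Markov equivalent and agree on $K(\I)$.
\item[(3)] $H$ is obtained from $G$ by legitimate changes of marks outside $K(\I)$.
\end{enumerate}
\end{theorem}

Looking at the first change in (3), we get a criterion that can be checked in polynomial time.

\begin{corollary}\label{cor:verify}
No other MAG is $\I$-equivalent to $G$ iff $\I$ separates every changeable mark of $G$.
\end{corollary}

\subsection{Recovering the Tails}

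A circle of $\Q$ may still be a tail in every member of $\C$. We find these tails without any further orientation rules. Call $Z\subseteq V$ \emph{feasible} if it is closed in some member of $\C$. Asking for $Z$ to be closed amounts to prescribing arrowheads on the admissible set $\{(x,z):x\notin Z,\ z\in Z\}$. So Lemma~\ref{lem:completion} lets us test feasibility. The next lemma shows that feasible sets can be shrunk greedily.

\begin{lemma}\label{lem:exchange}
If $Z,Z'$ are feasible and $Z\not\subseteq Z'$, then $Z\setminus\{w\}$ is feasible for some $w\in Z\setminus Z'$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Identify}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} PAG $\PAG$, family $\I$
\FOR{every mark $(u,v)\in K(\I)$}
\STATE Pick a target that separates it. Record a tail if $u$ and $v$ are marginally dependent under this intervention, and an arrowhead otherwise.
\ENDFOR
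\STATE Obtain $\Q$ by running \textsc{Propagate} on the recorded marks.
\FOR{every node $v\in V$}
\STATE Set $Z_v\leftarrow V$. While $Z_v\setminus\{w\}$ is feasible for some $w\in Z_v\setminus\{v\}$, remove $w$ from $Z_v$.
\ENDFOR
\STATE Return the arrowheads of $\Q$, and a tail at every mark $(u,v)$ with $u\in Z_v$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Suppose the causal graph is a MAG. Algorithm \textsc{Identify} runs in time polynomial in $n$ and $|\I|$, uses at most two independence tests per edge, and returns exactly the marks that are identifiable among MAGs. Moreover, $Z_v$ is the set of nodes that are ancestors of $v$ in every $\I$-equivalent MAG.
\end{theorem}

\subsection{Lower Bound on the Number of Mark Changes}

Theorem~\ref{thm:connected} allows a mark to be altered and later restored. \citet{ZS05} conjectured that such detours can always be avoided. \citet[Conjecture 1]{T05} conjectured that, for two distinct equivalent MAGs, some edge on which they differ admits a legitimate change in the first. Both conjectures fail.

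\begin{theorem}\label{thm:distance}
Markov equivalent MAGs that differ in $d$ marks are connected by at most $2d^2$ legitimate changes. For every $N\ge1$, there are Markov equivalent MAGs $G_1,G_2$ on $4N+6$ nodes that differ in $d=12N$ marks and require at least $d+d^2/72$ changes. For $N\geq2$, no edge on which they differ admits a legitimate change in $G_1$.
\end{theorem}

\noindent\textbf{Outline of the Lower Bound.} Take disjoint sets $A,B,X,Y$ of $N$ nodes each. The nodes of $X\cup Y$ are \emph{lower}. The nodes of $A\cup B$, and six further nodes $p_1,p_2,q_1,q_2,z_1,z_2$, are \emph{upper}. The graph $G_1$ has the following edges.
\begin{itemize}
\item For all $a\in A$ and $b\in B$,
\[a\to p_1\to z_1\leftarrow q_1\bi b\qquad\text{and}\qquad a\bi p_2\to z_2\leftarrow q_2\leftarrow b.\]
\item Each of $X$ and $Y$ is a clique of bidirected edges.
\item Each $x\in X$ has $A\cup\{p_1,z_1\}$ as spouses, and all other upper nodes as parents.
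\item Each $y\in Y$ has $B\cup\{q_2,z_2\}$ as spouses, and all other upper nodes as parents.
\end{itemize}
The graph $G_2$ is obtained by exchanging the subscripts $1$ and $2$.

In $G_1$, node $a$ is an ancestor of $z_1$ and node $b$ is an ancestor of $z_2$. In $G_2$ they have traded places. We show that on the way they must be ancestors of the same $z_j$. This forces $a$ to be a parent of all of $X$, or $b$ to be a parent of all of $Y$, although these edges are bidirected at both the start and the end.

\section{Causal Discovery with Arbitrary Latents}\label{sec:general}

We now let the causal graph be arbitrary, and consider identifiability among all causal graphs. The omitted proofs are in Appendix~\ref{app:general}.

\subsection{Guarantees for Atomic Interventions}

An atomic intervention on $u$ reveals its descendants, and hence all marks at $u$, in every causal graph. Let $W(G)$ be the set of nodes $u$ for which some mark $(u,v)$ of the MAG $G$ is changeable.

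\begin{corollary}\label{cor:atomic}
Let $G$ be a MAG, and let $\I$ consist of $\emptyset$ and the atomic interventions on a set $T$.
\begin{enumerate}
\item[(i)] On any causal graph with MAG $G$, \textsc{Identify} returns exactly the marks that are identifiable for every causal graph with MAG $G$. These are all the marks iff $T\supseteq W(G)$.
\item[(ii)] Suppose an adaptive randomized algorithm uses atomic interventions to decide, with error at most $\delta$, whether the MAG is $G$. When the causal graph is $G$, it makes at least $(1-2\delta)|W(G)|$ interventions in expectation.
\end{enumerate}
\end{corollary}

In the collaborative setting, $|W(G)|$ is therefore the exact worst-case cost for an entity to confirm, without error, a MAG that was learnt on other entities. No clustering assumption is involved.

\subsection{Hardness of Complete Identification}

\begin{theorem}\label{thm:hard}
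Given a causal graph $\D$, a family $\I$ and an edge $u\to v$ of $\D$, it is coNP-complete to decide whether $u$ is an ancestor of $v$ in every $\I$-equivalent causal graph. This holds in each of the following cases:
\begin{enumerate}
\item[(i)] every nonempty target is atomic;
\item[(ii)] there is one nonempty target, and it has five nodes.
\end{enumerate}
\end{theorem}

From $\D$ we can answer every CI test, and compute the PAG and separating sets of every $\D_S$, in polynomial time. The theorem therefore rules out complete polynomial-time orientation rules even when all of these are supplied, unless $\mathrm P=\mathrm{NP}$. The hardness in case (ii) persists when the tests of \citet{ZEK25} across distributions are allowed (Appendix~\ref{app:general}).

\head{Outline of the Reduction.} Let $\Gamma$ be an undirected graph with a proper coloring $\chi$ by the colors $1,\dots,4$. The causal graph $\D^\chi$ has nodes $x,p,m_1,\dots,m_4$, and two nodes $s_j,y_j$ for every vertex $j$ of $\Gamma$. Its edges are the following.
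\begin{itemize}
\item The node $x$ and every $s_j$ are parents of each of $m_1,\dots,m_4,p$. Also $m_4\to p$.
\item Every $s_j$ and every $m_i$ is a parent of every $y_k$.
\item For every $j$, we have $m_{\chi(j)}\bi s_j\bi y_j$.
\item For distinct $j,k$ that are nonadjacent in $\Gamma$, we have $y_j\bi y_k$.
\end{itemize}
The tests show that an inducing path joins $x$ to each $y_j$, but not which $m_i$ it passes through. Adjacent vertices of $\Gamma$ must use different nodes $m_i$, and $m_4$ can be used only if it is an ancestor of $p$. As a result, $m_4$ must be an ancestor of $p$ exactly when $\Gamma$ needs four colors.

\section{Conclusion}

For MAGs, interventional equivalence has the same main features as for DAGs: a graphical characterization, a transformational one, a local test for identification, and a complete polynomial-time algorithm. This holds even though equivalent MAGs cannot always be connected without detours. For unrestricted latents, complete identification is coNP-complete. Our reduction uses pairs of nodes that carry both a directed and a bidirected edge, and we leave open the complexity for causal graphs without such pairs. Our positive results also do not cover selection bias.

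\begin{thebibliography}{99}\small
\bibitem[Addanki and Kasiviswanathan(2021)]{AK21} R.~Addanki and S.~P. Kasiviswanathan. Collaborative causal discovery with atomic interventions. arXiv:2106.03028, 2021.
\bibitem[Addanki et~al.(2020)]{AKMM20} R.~Addanki, S.~P. Kasiviswanathan, A.~McGregor, and C.~Musco. Efficient intervention design for causal discovery with latents. In \emph{ICML}, 2020.
\bibitem[Ali et~al.(2005)]{ARSZ05} R.~A. Ali, T.~Richardson, P.~Spirtes, and J.~Zhang. Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. In \emph{UAI}, 2005.
\bibitem[Ali et~al.(2009)]{ARS09} R.~A. Ali, T.~Richardson, and P.~Spirtes. Markov equivalence for ancestral graphs. \emph{Annals of Statistics}, 37, 2009.
\bibitem[Andrews et~al.(2020)]{ASC20} B.~Andrews, P.~Spirtes, and G.~Cooper. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. In \emph{AISTATS}, 2020.
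\bibitem[Chickering(1995)]{C95} D.~M. Chickering. A transformational characterization of equivalent Bayesian network structures. In \emph{UAI}, 1995.
\bibitem[Choo et~al.(2022)]{CSB22} D.~Choo, K.~Shiragur, and A.~Bhattacharyya. Verification and search algorithms for causal DAGs. In \emph{NeurIPS}, 2022.
\bibitem[Garey et~al.(1976)]{GJS76} M.~Garey, D.~Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.
\bibitem[Hauser and B\"uhlmann(2012)]{HB12} A.~Hauser and P.~B\"uhlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. \emph{JMLR}, 13, 2012.
\bibitem[Hu and Evans(2020)]{HE20} Z.~Hu and R.~Evans. Faster algorithms for Markov equivalence. In \emph{UAI}, 2020.
\bibitem[Jaber et~al.(2020)]{JKSB20} A.~Jaber, M.~Kocaoglu, K.~Shanmugam, and E.~Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. In \emph{NeurIPS}, 2020.
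\bibitem[Kocaoglu et~al.(2017)]{KSB17} M.~Kocaoglu, K.~Shanmugam, and E.~Bareinboim. Experimental design for learning causal graphs with latent variables. In \emph{NeurIPS}, 2017.
\bibitem[Kocaoglu et~al.(2019)]{KJSB19} M.~Kocaoglu, A.~Jaber, K.~Shanmugam, and E.~Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. In \emph{NeurIPS}, 2019.
\bibitem[Lov\'asz(1975)]{L75} L.~Lov\'asz. Three short proofs in graph theory. \emph{Journal of Combinatorial Theory B}, 19, 1975.
\bibitem[Meek(1995)]{M95} C.~Meek. Causal inference and causal explanation with background knowledge. In \emph{UAI}, 1995.
\bibitem[Richardson(2003)]{R03} T.~Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scandinavian Journal of Statistics}, 30, 2003.
\bibitem[Richardson and Spirtes(2002)]{RS02} T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Annals of Statistics}, 30, 2002.
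\bibitem[Tian(2005)]{T05} J.~Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. In \emph{UAI}, 2005.
\bibitem[Wang et~al.(2023)]{WQZ23} T.-Z. Wang, T.~Qin, and Z.-H. Zhou. Sound and complete causal identification with latent variables given local background knowledge. \emph{Artificial Intelligence}, 322, 2023.
\bibitem[Wang and Zhou(2026)]{WZ26} T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.
\bibitem[Zhang(2008)]{Z08} J.~Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence}, 172, 2008.
\bibitem[Zhang and Spirtes(2005)]{ZS05} J.~Zhang and P.~Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In \emph{UAI}, 2005.
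\bibitem[Zhao et~al.(2005)]{ZZL05} H.~Zhao, Z.~Zheng, and B.~Liu. On the Markov equivalence of maximal ancestral graphs. \emph{Science in China A}, 48, 2005.
\bibitem[Zhou et~al.(2025)]{ZEK25} Z.~Zhou, M.~Q. Elahi, and M.~Kocaoglu. Characterization and learning of causal graphs from hard interventions. In \emph{NeurIPS}, 2025.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\sf Appendix}\end{center}

\section{Missing Details from Section~\ref{sec:model}}\label{app:facts}

We use the following published results.

\begin{fact}[\citealp{R03}]\label{f:walk}
In a causal graph, let $u,v\notin Z$ be distinct. If a collider walk within $\An(Z\cup\{u,v\})$ joins them, then $Z$ does not m-separate them. If $Z\cup\{u,v\}$ is closed and contains no collider path between them, then $Z$ m-separates them.
\end{fact}

A collider path with nonadjacent endpoints is \emph{minimal} if no proper subsequence with the same endpoints is a collider path.

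\begin{fact}\label{f:mcp}
Two MAGs are Markov equivalent iff they have the same adjacencies and the same minimal collider paths \citep{ZZL05}. Markov equivalence of causal graphs can be tested in polynomial time \citep{ARS09,HE20}.
\end{fact}

An \emph{obstruction} for $(u,v)$ is a collider path $c,q_1,\dots,q_k,u$, with $k\ge0$ and an arrowhead at $u$, such that every $q_i$ is a parent of $v$, and $c\neq v$ is not adjacent to $v$. For $k\geq 1$, appending $v$ gives a discriminating path.

\begin{fact}[{\citealp[Theorems 3 and 4]{T05}; \citealp[Lemmas 1 and 2]{ZS05}}]\label{f:change}
On an edge $u\to v$ or $u\bi v$ of a MAG, the mark $(u,v)$ is changeable iff
\begin{enumerate}
\item[(a)] there is no directed path from $u$ to $v$ with two or more edges;
\item[(b)] every parent of $u$ is a parent of $v$, and no spouse of $u$ is a child of $v$; and
\item[(c)] there is no obstruction for $(u,v)$.
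\end{enumerate}
If $u\to v$, and $u$ and $v$ have the same spouses and otherwise the same parents, then the edge can be reversed by two legitimate changes.
\end{fact}

For an edge $u\to v$, condition (b) follows from (c) with $k=0$, because the graph is ancestral.

\begin{fact}[{\citealp{ARSZ05}; \citealp[Lemma A.1]{Z08}}]\label{f:pag}
In a PAG, if $(a,c)$ is an arrowhead and $(a,b)$ is a circle, then $b$ and $c$ are adjacent and $(b,c)$ is an arrowhead.
\end{fact}

An edge $u\to v$ of a DAG is \emph{covered} if $u$ and $v$ otherwise have the same parents.

\begin{fact}[\citealp{C95,M95}]\label{f:dag}
Reversing a covered edge gives a Markov equivalent DAG. An undirected graph has an acyclic orientation without unshielded colliders iff it is chordal. In that case, such an orientation can be found in polynomial time, and each edge takes both directions among them. Any two of them are connected by covered reversals that reverse each edge on which they differ once, and reverse no other edge.
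\end{fact}

\begin{claim}\label{cl:collider}
If a MAG has a collider path between nonadjacent nodes $c$ and $v$, then $(w,v)$ is an arrowhead of its PAG for some interior node $w$ of the path.
\end{claim}
\begin{proof}
The path has a minimal collider path as a subsequence. Let $w$ precede $v$ on it, and apply Fact~\ref{f:mcp}.
\end{proof}

\section{Structure of the Equivalence Classes}\label{app:structure}

When \textsc{Propagate} stops, the conclusions of R0, R2a and R2b hold wherever their premises do. Since R1 no longer applies,
\begin{equation}\label{eq:adj}
\text{if $(u,w)$ is an arrowhead and $(u,v)$ is a circle of $\Q$, then $v$ and $w$ are distinct and adjacent.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
Among the triples $(a,b,c)$ that violate the lemma in the final $\Q$, choose one whose arrowhead $(a,c)$ was placed earliest. If $(a,b)$ were a tail, R2a would make $(b,c)$ an arrowhead. If $(b,c)$ were a tail, R2b would make $(a,b)$ an arrowhead. So both are circles. In particular, both lie outside $K$ and are circles of $\PAG$. By admissibility $(a,c)\notin K$, and by Fact~\ref{f:pag} it is not an arrowhead of $\PAG$. Hence a rule placed it.

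\emph{Rule R2a.} Here $(w,a)$ is a tail and $(w,c)$ is an earlier arrowhead. As $(a,w)$ is an arrowhead, $w$ and $b$ are adjacent by~\eqref{eq:adj}. The lemma holds for $(w,b,c)$, so $(w,b)$ is an arrowhead. Then R2a makes $(a,b)$ an arrowhead, a contradiction.

\emph{Rule R2b.} Here $(c,w)$ is a tail and $(a,w)$ is an earlier arrowhead. Again $w$ and $b$ are adjacent. The lemma holds for $(a,b,w)$, so $(b,w)$ is an arrowhead. Then R2b makes $(b,c)$ an arrowhead, a contradiction.

\emph{Rule R0.} Here $(c,a)$ is a tail. By R0, neither $(c,b)$ nor $(b,a)$ is a tail. An arrowhead at $(c,b)$ would give one at $(a,b)$ by R2a. An arrowhead at $(b,a)$ would give one at $(b,c)$ by R2b. So $(c,b)$ and $(b,a)$ are circles, and $(c,a)\notin K$ by admissibility. Also $(c,a)$ is not a tail of $\PAG$, since $(a,c)$ is not an arrowhead of $\PAG$. Thus R1 placed it, from an earlier arrowhead $(c,w)$ with $w$ not adjacent to $a$. By~\eqref{eq:adj}, $w$ and $b$ are adjacent. The lemma holds for $(c,b,w)$, so $(b,w)$ is an arrowhead. As $(b,a)$ is a circle, this contradicts~\eqref{eq:adj}.
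\end{proof}

\begin{claim}\label{cl:bucket}
Every edge between two nodes of the same bucket has two circles. In any completion, all nodes of a bucket have the same spouses, and the same parents outside the bucket.
\end{claim}
\begin{proof}
Let $(u,w)$ be an arrowhead of $\Q$, and let the edge between $u$ and $v$ have two circles. By~\eqref{eq:adj}, $v$ and $w$ are distinct and adjacent. By Lemma~\ref{lem:triangle} for $(u,v,w)$, the mark $(v,w)$ is an arrowhead. By the same lemma for $(w,v,u)$ and $(w,u,v)$, the mark $(w,u)$ is an arrowhead iff $(w,v)$ is. Repeating this step extends these conclusions to every $v$ in the bucket of $u$. In particular, $w$ is outside that bucket.

By R0, an edge of $\Q$ without an arrowhead has two circles, which proves the first statement. In a completion, a mark on an edge between different buckets is an arrowhead iff it is one in $\Q$. This proves the second.
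\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:completion}]
(i) Let $H\in\C$, and let $L$ be the set of circles $(u,v)$ of $\Q$ with $u\bi v$ in $H$. If $L$ is empty, then $H$ is a completion, because it is acyclic and its unshielded colliders appear in $\PAG$. Otherwise choose $(u,v)\in L$ to minimize the number of ancestors of $u$ plus the number of descendants of $v$ in $H$. We verify the conditions of Fact~\ref{f:change}.

Condition (a) holds since $H$ is ancestral. For (c), an obstruction followed by $u\bi v$ would be a collider path with nonadjacent endpoints. Each $(q_i,v)$ is a tail of $H$ and $(u,v)$ is a circle of $\PAG$, contrary to Claim~\ref{cl:collider}.

For (b), let $w\to u$. By (c), $w$ is adjacent to $v$, and $v\to w$ is impossible since $u\bi v$. Suppose $w\bi v$. Neither $(w,u)$ nor $(u,v)$ is an arrowhead of $\Q$, so by Lemma~\ref{lem:triangle} neither is $(w,v)$. Then $(w,v)\in L$, and $w$ has fewer ancestors than $u$, contrary to our choice. So $w\to v$. Similarly, if $v\to w$ and $u\bi w$, then Lemma~\ref{lem:triangle} gives $(u,w)\in L$, and $w$ has fewer descendants than $v$.

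So $(u,v)$ is changeable. It lies outside $K$, so changing it gives a member of $\C$ with a smaller set $L$. We repeat until $L$ is empty.

(ii) By (i), some completion is in $\C$. By Fact~\ref{f:dag}, we can go from any completion to any other by reversing edges that are covered within their buckets, each differing edge once. Every graph reached is a completion. By Claim~\ref{cl:bucket} and Fact~\ref{f:change}, such a reversal in a member of $\C$ consists of two legitimate changes. They are made at circles of $\Q$, so they keep us in $\C$.

(iii) By Fact~\ref{f:dag}, every circle of $\Q$ is a tail in some completion. Now apply (ii).
\end{proof}

\begin{claim}\label{cl:mutilate}
If $G$ is a MAG, then so is $G_S$.
\end{claim}
\begin{proof}
The graph $G_S$ is ancestral. Suppose $x,q_1,\dots,q_k,y$ is an inducing path of $G_S$ with nonadjacent endpoints. Since $(q_1,x)$ is an arrowhead, $q_1$ is an ancestor of $y$. Likewise $q_k$ is an ancestor of $x$. If $x\to q_1$, then $q_k$ is an ancestor of $y$, contrary to the arrowhead $(q_k,y)$. So $x\bi q_1$, and thus $x\notin S$. By symmetry $y\notin S$. Then $x$ and $y$ are nonadjacent in $G$ too, where the path is also inducing, a contradiction.
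\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(1)$\Rightarrow$(2). The target $\emptyset$ gives Markov equivalence. Let $u\in S$ and $v\notin S$ be adjacent. There is no arrowhead at $u$ in $G_S$, so every collider-free path from $u$ is directed. Hence $u$ and $v$ are marginally dependent in $G_S$ iff $u$ is an ancestor of $v$ in $G_S$. Since $G$ is ancestral, this holds iff $u\to v$ in $G$. The same is true of $H$.

(2)$\Rightarrow$(3). This is Theorem~\ref{thm:connected} with $K=K(\I)$.

(3)$\Rightarrow$(1). It suffices to treat one change, say from $u\to v$ in $G$ to $u\bi v$ in $H$. Let $S\in\I$. If $v\in S$, then $G_S=H_S$. Otherwise $u\notin S$ as well, because $(u,v)$ is not separated. We show that the change is legitimate in the MAG $G_S$. Condition (a) is inherited from $G$. Suppose $G_S$ has an obstruction that starts at $c$. It is not an obstruction in $G$, so the intervention deleted an edge between $c$ and $v$. Thus $c\in S$, and $(c,v)$ is an arrowhead of $G$. As $c\in S$, the first edge of the obstruction is directed from $c$ to a parent of $v$. So $c$ is an ancestor of $v$ in $G$, a contradiction.
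\end{proof}

\section{Recovering the Tails}\label{app:tails}

For $Z\subseteq V$, let $\C_Z$ be the set of members of $\C$ in which $Z$ is closed. These are the members with an arrowhead at every mark $(x,z)$ with $x\notin Z$ and $z\in Z$. Adding these marks to $K$ gives an admissible set. So, if $Z$ is feasible, Lemma~\ref{lem:completion} applies to $\C_Z$. Let $\Q_Z$ be the corresponding output of \textsc{Propagate}.

\begin{claim}\label{cl:inside}
If $Z$ is feasible, every arrowhead $(a,c)$ of $\Q_Z$ with $a\in Z$ is an arrowhead of $\Q$.
\end{claim}
\begin{proof}
The tails and arrowheads of both $\Q$ and $\Q_Z$ hold in every member of the nonempty set $\C_Z$. So no tail of $\Q_Z$ is an arrowhead of $\Q$, and a tail $(w,a)$ of $\Q_Z$ with $a\in Z$ has $w\in Z$. We use induction on the order in which the arrowheads of $\Q_Z$ are placed. Those initially present at nodes of $Z$ come from $\PAG$ or $K$.

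For R2a, we have $w\in Z$, so $(w,c)$ is an arrowhead of $\Q$, while $(w,a)$ is not. For R2b, $(a,w)$ is an arrowhead of $\Q$, while $(c,w)$ is not. In both cases Lemma~\ref{lem:triangle} shows that $(a,c)$ is an arrowhead of $\Q$.

For R0, it suffices to show that the tail $(c,a)$ is in $\Q$. This is clear if it comes from $\PAG$ or $K$. Otherwise R1 placed it from an earlier arrowhead $(c,w)$ with $w$ not adjacent to $a$. As $c\in Z$, this arrowhead is in $\Q$. By~\eqref{eq:adj}, $(c,a)$ is not a circle of $\Q$, so it is a tail.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Take $H\in\C_{Z'}$, and let $w$ be the last node of $Z\setminus Z'$ in a topological order of $H$. Then $w$ has no child in $Z$. So $(w,z)$ is an arrowhead of $H$ for every neighbor $z\in Z$ of $w$.

Call $J\in\C_Z$ \emph{good} if $H$ contains every arrowhead $(a,c)$ of $J$ such that $a\in Z$, and either $a\bi c$ in $J$ or $c=w$.

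\emph{A good graph exists.} The bucket of $w$ in $\Q_Z$ lies within $Z$. The neighbors of $w$ in this bucket are pairwise adjacent, since otherwise $H$ would have an unshielded collider at circles of $\PAG$. So we may take any completion of $\Q_Z$, redirect all bucket edges at $w$ into $w$, and obtain another completion $J$. It lies in $\C_Z$. The arrowheads named in the definition of goodness are not on bucket edges, so they are arrowheads of $\Q_Z$. By Claim~\ref{cl:inside}, they are in $\Q$ and hence in $H$.

\emph{Removing one child.} Let $J$ be good, and suppose $w$ has children in $Z$. Let $v$ be the first of them in a topological order of $J$. We show that $(w,v)$ is changeable in $J$. Since $Z$ is closed, a longer directed path from $w$ to $v$ would pass through an earlier child in $Z$. So condition (a) holds.

For (c), suppose $c,q_1,\dots,q_k,q_{k+1}=w$ is a shortest obstruction. Every $q_i$ is a parent of $v$, and so lies in $Z$. We claim that $H$ contains all arrowheads of this path at $q_1,\dots,q_{k+1}$. By goodness, only $(q_1,c)$ can be missing, and only if $c\to q_1$ in $J$.
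\begin{itemize}
\item If $k=0$, then $c\in Z$, so $(w,c)$ is an arrowhead of $H$.
\item If $k\ge1$ and $(q_1,c)$ is a tail of $H$, then the collider $c\to q_1\bi q_2$ of $J$ cannot be unshielded. So $c$ is adjacent to $q_2$. As $J$ is ancestral, $(q_2,c)$ is an arrowhead. Omitting $q_1$ gives a shorter obstruction, a contradiction.
\end{itemize}
This proves the claim. Hence $c,q_1,\dots,q_{k+1},v$ is a collider path of $H$ with nonadjacent endpoints. All its interior nodes are parents of $v$ in $J$, contrary to Claim~\ref{cl:collider}.

So $(w,v)$ is changeable. It lies outside $K$, since $J$ and $H$ differ on it. Changing it keeps $Z$ closed. The new graph is good, because both $(w,v)$ and $(v,w)$ are arrowheads of $H$. Repeating this, we reach a member of $\C_Z$ in which $w$ has no child in $Z$. In that graph $Z\setminus\{w\}$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
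The recorded marks are correct by the first step in the proof of Theorem~\ref{thm:char}. By that theorem, the $\I$-equivalent MAGs form the class $\C$ with $K=K(\I)$. The arrowheads are correct by Lemma~\ref{lem:completion}(iii).

Let $H\in\C$. The ancestors of $v$ in $H$ form a feasible set $Z'$ that contains $v$. If the final $Z_v$ were not contained in $Z'$, Lemma~\ref{lem:exchange} would allow a further removal. So the nodes of $Z_v$ are ancestors of $v$ throughout $\C$. Conversely, $Z_v$ is closed in some member of $\C$, and there $v$ has no other ancestors. This proves the statement about $Z_v$, and hence the one about tails.

There are $O(n^3)$ feasibility tests. To perform them, first compute a completion $H_0$ of $\Q$, which is in $\C$. Given $Z$, run \textsc{Propagate} with the additional arrowheads and compute a completion, rejecting if the prescribed marks conflict or a step fails. Accept iff the result is a MAG that is Markov equivalent to $H_0$, agrees with $H_0$ on $K$, and has $Z$ closed. Acceptance certifies that $Z$ is feasible. A feasible $Z$ is accepted by Lemma~\ref{lem:completion}(ii) for $\C_Z$. Each step takes polynomial time by Facts~\ref{f:mcp} and~\ref{f:dag}.
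\end{proof}

\section{Lower Bound on the Number of Mark Changes}\label{app:distance}

The graph $G_1$ has an automorphism $\sigma$ that exchanges $A$ with $B$, $X$ with $Y$, $p_1$ with $q_2$, $p_2$ with $q_1$, and $z_1$ with $z_2$. Below, $a,b,x,y$ denote nodes of $A,B,X,Y$ respectively.

\begin{claim}\label{cl:example}
$G_1$ and $G_2$ are Markov equivalent MAGs.
\end{claim}
\begin{proof}
The graph $G_1$ is acyclic, and its lower nodes have no children. A node of $A\cup\{p_1,z_1\}$ has its proper descendants in $\{p_1,z_1\}\cup Y$ and its spouses in $\{p_2\}\cup X$. The spouses of $p_2$ lie in $A$ and have no parents. Together with $\sigma$, this shows that $G_1$ is ancestral.

We list the minimal collider paths. Their endpoints are either some $x$ and $y$, or two upper nodes. A collider path from $x$ to $y$ would use only bidirected edges. There is none, because the bidirected components are $A\cup\{p_1,p_2,z_1\}\cup X$ and $B\cup\{q_1,q_2,z_2\}\cup Y$.

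Let $u,u'$ be nonadjacent upper nodes. For every lower node $t$, the path $u,t,u'$ is a collider path, so it is the only minimal one between them through $t$. On a collider path of upper nodes, the interior nodes lie among the $p_j,q_j,z_j$, and no two of these are spouses. So the remaining minimal collider paths have the forms $a,p_j,a'$ and $b,q_j,b'$ and $p_j,z_j,q_j$.

An inducing path with nonadjacent endpoints would contain a minimal collider path that is inducing. All paths on our list have three nodes, and such a path is never inducing in an ancestral graph. So $G_1$ is a MAG, and so is its isomorphic copy $G_2$. The adjacencies and the list are unchanged by exchanging the subscripts. Now apply Fact~\ref{f:mcp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
\emph{Upper bound.} View the $d$ differing marks as arcs of a digraph. Let $R$ be the set of marks $(u,v)$ such that $v$ is reachable from $u$ in this digraph. At most $d$ nodes start an arc and at most $d$ nodes end one, so $|R|\le d^2$. The complement of $R$ is admissible, and the two MAGs agree on it. Theorem~\ref{thm:connected} gives a sequence of at most $2|R|$ changes.

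\emph{Lower bound.} The graphs $G_1$ and $G_2$ differ exactly in the $12N$ marks
\[(a,p_j),\quad(b,q_j),\quad(p_j,x),\quad(z_j,x),\quad(q_j,y),\quad(z_j,y),\qquad j\in\{1,2\}.\]
A Markov equivalent MAG has no new unshielded collider, so it has the following properties.
\begin{enumerate}
\item Each $a$ is a parent of $p_1$ or $p_2$, and each $b$ is a parent of $q_1$ or $q_2$.
\item If $a\to p_j$, then $p_j\to z_j$. If $b\to q_j$, then $q_j\to z_j$.
\item Each $z_j$ is a parent of all of $X$ or of all of $Y$.
\end{enumerate}
Consider a sequence of legitimate changes from $G_1$ to $G_2$, and fix $a$ and $b$. The edges $a\to p_2$ and $b\to q_1$ are both absent at the start and both present at the end. So some graph in the sequence has exactly one of them. By properties 1 and 2, in this graph $a$ and $b$ are ancestors of the same $z_j$. By property 3, and since the graph is ancestral, $a$ is a parent of all of $X$ or $b$ is a parent of all of $Y$.

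This holds for every pair $a,b$. So either every $a$ is at some time a parent of all of $X$, or every $b$ is at some time a parent of all of $Y$. The marks $(a,x)$ and $(b,y)$ are arrowheads in both $G_1$ and $G_2$, so $N^2$ of them change at least twice. The sequence has at least $12N+2N^2=d+d^2/72$ changes.

\emph{No differing edge can be changed.} Changing $(a,p_1)$ or $(z_2,x)$ in $G_1$ creates the unshielded collider $p_1\bi a\bi p_2$ or $x\bi z_2\bi y$. Changing $(a,p_2)$, $(p_1,x)$, $(z_1,x)$ or $(p_2,x)$ creates, respectively,
\[a\to p_2\to x\bi a,\quad a\to p_1\to x\bi a,\quad p_1\to z_1\to x\bi p_1,\quad p_2\to z_2\to x\bi p_2,\]
and the result is not ancestral. The other differing marks are images of these under $\sigma$. For $N\ge2$, the opposite mark of each differing edge is an arrowhead of an unshielded collider, so it is not changeable either.
\end{proof}

\section{Discovery with Arbitrary Latents}\label{app:general}

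\begin{proof}[Proof of Corollary~\ref{cor:atomic}]
(i) In any causal graph, $u$ and $v$ are marginally dependent under the target $\{u\}$ iff $u$ is an ancestor of $v$ \citep{KSB17,AK21}. So, if $\D$ has MAG $G$, then \textsc{Identify} behaves on $\D$ as it does on $G$. For the same reason, every graph that is $\I$-equivalent to $\D$ has its MAG in $\C(G,K(\I))$. Hence the returned marks are identifiable. By Theorem~\ref{thm:learn}, no other mark is identifiable when $\D=G$. The last statement follows from Corollary~\ref{cor:verify}.

(ii) Let $u\in W(G)$, and let $H$ result from a legitimate change of a mark at $u$. By Theorem~\ref{thm:char}, the algorithm receives the same answers on $G$ and $H$ until it intervenes on $u$. Its acceptance probabilities on the two graphs differ by at least $1-2\delta$. So it intervenes on $u$ with at least this probability. Now sum over $u\in W(G)$.
\end{proof}

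For Theorem~\ref{thm:hard}, let $S=\{m_1,\dots,m_4,p\}$. In case (i), the family $\I$ consists of $\emptyset$ and all targets $\{s_j\}$. In case (ii), $\I=\{\emptyset,S\}$. The next three claims hold in both cases.

\begin{claim}\label{cl:colors}
All graphs $\D^\chi$, over proper colorings $\chi$ of $\Gamma$ with colors from $\{1,\dots,4\}$, are $\I$-equivalent.
\end{claim}
\begin{proof}
The graph $\D^\chi_S$ does not depend on $\chi$. We show that the same is true of the MAGs of $\D^\chi$ and $\D^\chi_{\{s_l\}}$. The directed edges do not depend on $\chi$, and neither does the set of pairs joined by an edge. It remains to determine the inducing paths between the other pairs.

An interior node of such a path has an incoming arrowhead and a child, so it is some $s_j$ or $m_i$. Consecutive interior nodes are spouses. So they all lie in a single set $T_i=\{m_i\}\cup\{s_j:\chi(j)=i\}$. Each endpoint has an edge with an arrowhead at a node of $T_i$. It is therefore $x$, some $s_j$, the node $m_i$, or some $y_j$ with $\chi(j)=i$. This excludes pairs that contain $p$, pairs of two nodes $m_i,m_{i'}$, and pairs $y_j,y_k$ with $jk$ an edge of $\Gamma$. Pairs among $x$ and the nodes $s_j$ are excluded because these nodes have no parents.

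Only the pairs $x,y_j$ remain. The path $x\to m_{\chi(j)}\bi s_j\bi y_j$ is inducing unless the target is $\{s_j\}$. For that target, $y_j$ has no edge with an arrowhead in any $T_i$, so no inducing path exists. Neither conclusion depends on $\chi$.
\end{proof}

\begin{claim}\label{cl:yes}
If $\Gamma$ is $3$-colorable, some graph that is $\I$-equivalent to $\D^\chi$ has the edge $p\to m_4$.
\end{claim}
\begin{proof}
By Claim~\ref{cl:colors}, we may assume that $\chi$ avoids color $4$. Then $m_4$ and $p$ have no spouses. Replace each bidirected edge by an explicit latent parent. The edge $m_4\to p$ is covered in the resulting DAG, and stays covered under each target $\{s_j\}$. It is deleted under the target $S$. By Fact~\ref{f:dag}, reversing it gives an $\I$-equivalent graph.
\end{proof}

\begin{claim}\label{cl:no}
If $\D'$ is $\I$-equivalent to $\D^\chi$, and $m_4$ is not an ancestor of $p$ in $\D'$, then $\Gamma$ is $3$-colorable.
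\end{claim}
\begin{proof}
Let $Z$ consist of all nodes other than the $y_j$. In $\D^\chi$, and hence in $\D'$, we have:
\begin{enumerate}
\item[(A)] $Z\setminus\{p\}$ m-separates $p$ and $y_j$, for every $j$;
\item[(B)] $Z$ m-separates $y_j$ and $y_k$, for every edge $jk$ of $\Gamma$.
\end{enumerate}
Both follow from the second part of Fact~\ref{f:walk}. For (A), $p$ is not adjacent to $y_j$ and has no child or spouse. For (B), a collider path through $Z$ would use only bidirected edges, which requires $\chi(j)=\chi(k)$.

The graph $\D'$ has no edge between $x$ and $s_j$, since they are marginally independent. It has no edge between $x$ and $y_j$ either. Such an edge would survive the target $\{s_j\}$ in case (i), and the target $S$ in case (ii), and under these targets the two nodes can be m-separated. Observationally they cannot be m-separated, so $\D'$ has an inducing path from $x$ to $y_j$. Its second node $r_j$ must lie in $\{m_1,\dots,m_4,p\}$. Let $\rho_j$ be the part of this path from $r_j$ to $y_j$. It is a collider path of $\D'$ within $\An(\{x,y_j\})$, with an arrowhead at $r_j$.

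We now use the first part of Fact~\ref{f:walk}. If $r_j=p$, then $\rho_j$ contradicts (A).

Suppose $r_j=m_4$. No set m-separates $p$ and $m_4$, so $\D'$ has an inducing path between them. This path has an arrowhead at $m_4$. Otherwise a child of $m_4$ would be an ancestor of $m_4$ or of $p$, and both are excluded. Following this path by $\rho_j$ gives a collider walk from $p$ to $y_j$ within $\An(Z\cup\{y_j\})$, again contradicting (A).

So $r_j\in\{m_1,m_2,m_3\}$ for every $j$. If $r_j=r_k$ for an edge $jk$ of $\Gamma$, then $\rho_j$ and $\rho_k$ form a collider walk that contradicts (B). Hence $j\mapsto r_j$ is a proper $3$-coloring.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A negative answer is certified by an $\I$-equivalent graph in which $u$ is not an ancestor of $v$. By Fact~\ref{f:mcp}, the problem is in coNP.

Deciding $3$-colorability is NP-complete for planar graphs of maximum degree four \citep{GJS76}. Such a graph $\Gamma$ contains no $K_5$, so the constructive form of Brooks' theorem \citep{L75} gives a proper $4$-coloring $\chi$ in polynomial time. By Claims~\ref{cl:yes} and~\ref{cl:no}, $m_4$ is an ancestor of $p$ in every graph that is $\I$-equivalent to $\D^\chi$ iff $\Gamma$ is not $3$-colorable.
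\end{proof}

\head{Tests Across Distributions.} Let $\D^+$ be $\D$ with a new node $F$ that is a parent of every node of $S$. For the family $\{\emptyset,S\}$, \citet{ZEK25} express their do-calculus constraints as m-separations in $\D^+$ and $(\D_S)^+$. The reduction remains valid if equivalence requires these m-separations to agree as well. The node $F$ has the same children as $x$, and is treated like $x$ in Claim~\ref{cl:colors}. It is a parent of both $m_4$ and $p$, so the edge reversed in Claim~\ref{cl:yes} is still covered. Finally, Claim~\ref{cl:no} uses only the observational m-separations, and the m-separation of $x$ and $y_j$ by $S$ in $\D^\chi_S$.

\end{document}
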